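# BALANCE IN THE MEAN AND THE SPEED OF INTERVAL METHODS FOR GLOBAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csendes and Ratz showed that the leading boxes of their interval branch-and-bound algorithm shrink to points if and only if the direction selection rule is balanced. We prove a quantitative counterpart that applies to arbitrary choices of directions. Suppose that the inclusion functions are Lipschitz and that the global minimizers are finitely many, interior and nondegenerate. Then convergence is linear whenever a positive fraction of the leading boxes have bounded aspect ratio. This condition is also necessary if, at one minimizer, the Hessian is irreducible, the objective is underestimated at least quadratically, and a digit condition holds that is valid for almost every position. Neither irreducibility nor underestimation can be omitted. For Lipschitz inclusion functions with first-order overestimation of the objective and the gradient, the same condition characterizes the optimal order of convergence, even at degenerate minimizers. We also show that Rule D can converge sublinearly at a nondegenerate minimizer, and that Rules B and C can converge to a segment containing no global minimizer.

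**Key words.** global optimization, interval subdivision, linear convergence, cluster problem

**AMS subject classifications.** 65K05, 90C30

## 1. Introduction

Consider the problem

$$\min_{x\in X} f(x), \tag{1}$$

where $X\subset\mathbb R^n$, $n\ge2$, is a box with positive side lengths and $f$ is continuously differentiable. Let $f^*$ be the minimum and $X^*$ the set of global minimizers. We write $w(Y)$ for the length of the longest side of a box $Y$, $f(Y)$ for the range of $f$ on $Y$, and $|\cdot|$ for the maximum norm.

The algorithm uses *inclusion functions* $F(Y)\supseteq f(Y)$ and $F_i'(Y)\supseteq\partial_if(Y)$. As in Csendes and Ratz [8], we assume throughout that they are isotone, that their widths tend to zero with $w(Y)$, and that some global minimizer is a stationary point.

A direction selection rule is *balanced* if, on every problem, it chooses each direction infinitely often along every infinite nested sequence of bisected boxes. The main result of [8] is that the widths of the bisected boxes tend to zero exactly for the balanced rules. Related convergence results cover other list orderings [15] and multisection [2, 7].

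Less is known about speed. Worst-case bounds of algebraic order are available for bisection of the widest side and for its multisection variants [6, 7, 14]. Studies of the cluster problem [9, 10, 13, 16] explain when $O(\log(1/\varepsilon))$ boxes suffice near a nondegenerate minimizer, but they work with cubes or nearly cubical boxes. Kearfott and Kreinovich [12] give a theoretical explanation of the experimental success of Ratz's rule. To our knowledge, none of these works gives a condition on the directions that is necessary and sufficient for a rate of convergence.

The present paper gives such a condition, *balance in the mean*. Theorem 3.6 shows that it is equivalent to linear convergence at nondegenerate minimizers, under the assumptions listed in the abstract. No overestimation of the gradient is assumed there. If, in addition, the Hessian has no zero entry, then the number of correct digits is proportional to an explicit sum of shape factors, with constants that do not depend on the rule. Theorem 3.3 gives a corresponding result for degenerate problems with first-order overestimation. Section 4 treats the four rules of [8] and corrects [8, Corollary 3.5].

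The integral in Theorem 3.3 is of the type used for Lipschitz optimization by Hansen, Jaumard and Lu [11] and by Bachoc, Cesari and Gerchinovitz [1]. Distributing the cost of a box over its points is the continuous amortization of Burr, Krahmer and Yap [4]; see also [3]. What we add is a weight that makes such estimates two-sided for boxes of arbitrary shape, and the necessity argument for irreducible Hessians.

## 2. Model algorithm and direction selection rules

We use the algorithm of [8]. Initially the list contains only $Y^0=X$. Iteration $s=0,1,\dots$ has four steps.

**Step 1.** Choose a direction $k_s$, and bisect the *leading box* $Y^s$ in that direction.

**Step 2.** Evaluate $F$ on both halves. Let $z$ be the least value of $\max F$ computed so far.

**Step 3.** Discard a half $V$ if $\min F(V)>z$ (cut-off test) or if $0\notin F'(V)$ (monotonicity test). Replace $Y^s$ in the list by the remaining halves.

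**Step 4.** Let $Y^{s+1}$ be a member of the list with the least $\min F$.

With tolerance $\varepsilon$, the algorithm stops at the first $s\ge1$ for which $w(F(Y^s))<\varepsilon$. We denote this index by $N(\varepsilon)$ and study the infinite process obtained by never stopping. A *run* is this process with any choice of directions and any resolution of ties. The choices may depend on the whole history.

Write $\operatorname{mag}I=\max_{t\in I}|t|$. The rules of [8] select the first index that maximizes a merit $D(i)$.

**Rule A.** $D(i)=w(Y_i)$.

**Rule B.** $D(i)=w(F_i'(Y))\,w(Y_i)$.

**Rule C.** $D(i)=\operatorname{mag}F'_i(Y)\,w(Y_i)$.

**Rule D.** $D(i)=w(Y_i)$ if $0\in Y_i$, and $D(i)=w(Y_i)/\min_{t\in Y_i}|t|$ otherwise.

Unless stated otherwise, we rescale the variables so that $X=[0,1]^n$. This maps runs to runs and preserves the merits of Rules B and C. All generated boxes are then *dyadic*, that is, products of intervals $[j2^{-d},(j+1)2^{-d}]$.

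We measure progress by

$$h_s=\min_{t\le s}w(Y^t),\qquad \varepsilon_s=\min_{t\le s}w(F(Y^t)),\qquad g_s=f^*-\min F(Y^s).$$

Since $z\ge f^*$, a box containing a stationary global minimizer is never discarded. Hence every leading box satisfies

$$f^*\in F(Y^t),\qquad 0\in F'(Y^t). \tag{2}$$

By isotonicity $g_s$ is nonincreasing, so $0\le g_s\le\varepsilon_s$.

The *leaves at time $s$* are the boxes that have been generated but not bisected in the first $s$ iterations. They cover $X$. Each leaf $W$ is in the list or has been discarded, so

$$\min F(W)\ge f^*-g_s\quad\text{or}\quad 0\notin F'(W). \tag{3}$$

We often assume the Lipschitz condition

$$w(F(Y))\le Lw(Y),\qquad w(F_i'(Y))\le Lw(Y)\qquad (Y\subseteq X,\ 1\le i\le n). \tag{L}$$

It gives $g_s\le\varepsilon_s\le Lh_s$.

## 3. Convergence speed and the direction selection rules

Let $d_i(Y)$ count the bisections in direction $i$ on the way from $X$ to $Y$, and put

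$$\Delta(Y)=\max_id_i(Y)-\min_id_i(Y).$$

The aspect ratio of $Y$ is $2^{\Delta(Y)}$.

**Definition 3.1.** A run is *balanced in the mean* if, for some $K$, the set of $t$ with $\Delta(Y^t)\le K$ has positive lower density.

**Definition 3.2.** The *accumulated balance* of a run is $B_s=\sum_{t<s}\beta_t$, where

$$\beta_t=\frac{w(Y^t_{k_t})}{w(Y^t)}\prod_{i=1}^n\frac{w(Y_i^t)}{w(Y^t)} .$$

We have $\beta_0=1$ and $2^{-n\Delta(Y^t)}\le\beta_t\le2^{-\Delta(Y^t)}$. In particular,

$$B_s\le\#\{t<s:\Delta(Y^t)\le K\}+2^{-K}s.$$

It follows that a run is balanced in the mean if and only if $\inf_{s\ge1}B_s/s>0$.

Below, $c$ and $C$ denote positive constants that depend on the problem and its inclusion functions, but not on the run. Put

$$\delta(x)=\max\{f(x)-f^*,\,|\nabla f(x)|\},\qquad \Phi(h)=\int_X\frac{dx}{(\delta(x)+h)^n}.$$

**Theorem 3.3.** *The following statements hold for every run and every $s\ge1$.*

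1. *$h_s\le(4n/B_s)^{1/n}$.*
2. *If (L) holds, then $B_s\le4n(2L)^n\,\Phi(Lh_s)$.*
3. *Assume (L). Assume also that, for some $\eta>0$, all boxes $Y\subseteq X$ in a neighborhood of $X^*$ satisfy*
$$\min F(Y)\le\min f(Y)-\eta w(Y),\qquad F_i'(Y)\supseteq\partial_if(Y)+\eta w(Y)[-1,1]\quad(1\le i\le n). \tag{4}$$
*Then $cB_s\le\Phi(\varepsilon_s)\le CB_s$. Consequently $N(\varepsilon)\ge c\,\Phi(\varepsilon)$ for every run, and $N(\varepsilon)=O(\Phi(\varepsilon))$ as $\varepsilon\to0$ if and only if the run is balanced in the mean.*

*Proof.* For $x\in X$ with no dyadic rational coordinate, let

$$b_s(x)=\sum_{t<s,\ x\in Y^t}\frac{w(Y^t_{k_t})}{w(Y^t)^{n+1}} .$$

Then $B_s=\int_Xb_s$, and the boxes in the sum are nested. Among those of a given width $v$, the sides bisected in a fixed direction have distinct lengths from $v,v/2,v/4,\dots$. These boxes therefore contribute at most $2nv^{-n}$ in total. Summing over dyadic $v$ shows that

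$$b_s(x)\le4nv_0^{-n}\quad\text{if all boxes in the sum have width at least }v_0. \tag{5}$$

1\. Take $v_0=h_s$ in (5).

2\. By (2) and (L), $\delta(x)\le Lw(Y^t)$ for $x\in Y^t$. Thus we may take $v_0=(\delta(x)+Lh_s)/(2L)$.

3\. Since $\varepsilon_s\le Lh_s$, part 2 gives $cB_s\le\Phi(\varepsilon_s)$. For the opposite bound we claim that a leaf $W$ containing a point $x$ satisfies

$$w(W)\le C(\delta(x)+g_s). \tag{6}$$

Choose $r\in(0,1]$ so that (4) holds within distance $2r$ of $X^*$. If $\operatorname{dist}(x,X^*)>r$, then $\delta(x)$ is bounded away from zero and (6) is immediate. Otherwise, shrink $W$ toward $x$ by the factor $r$. The resulting box still satisfies (3), by isotonicity, and it satisfies (4). Hence $\eta rw(W)\le\delta(x)+g_s$, which proves (6). Applying (6) at a stationary global minimizer shows that $g_s>0$.

If $w(W)<1$, the last ancestor of $W$ of width $2w(W)$ was bisected along a longest side, so it contributes $(2w(W))^{-n}$ to $b_s(x)$. If $w(W)=1$, the box $X$ contributes $1$. In both cases $b_s(x)\ge(2w(W))^{-n}$. Integration and (6) give $\Phi(\varepsilon_s)\le\Phi(g_s)\le CB_s$.

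Taking $s=N(\varepsilon)$ and using $B_s\le s$ gives the lower bound on $N(\varepsilon)$. If $B_s\ge\gamma s$ for all $s$, then $\varepsilon_s\ge\varepsilon$ implies $c\gamma s\le\Phi(\varepsilon)$, so $N(\varepsilon)=O(\Phi(\varepsilon))$. Conversely, if this bound holds, then $\varepsilon_s\to0$ and $s<N(\varepsilon_s)=O(\Phi(\varepsilon_s))=O(B_s)$. ∎

Part 1 extends the classical $O(s^{-1/n})$ estimate for Rule A to all rules. Part 3 allows degenerate and nonisolated minimizers, but it requires the gradient to be overestimated. At nondegenerate minimizers we can dispense with that requirement.

**Definition 3.4.** A problem is *regular* if (L) holds, $X^*$ is finite and lies in the interior of $X$, and near each point of $X^*$ the function $f$ is twice continuously differentiable with positive definite Hessian. For a minimizer $x^*$ of a regular problem, we consider two further conditions.

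**(E)** For some $\kappa>0$, all boxes $Y$ in a neighborhood of $x^*$ satisfy $\min F(Y)\le\min f(Y)-\kappa w(Y)^2$.

**(G)** For some $\theta>0$, the positive integers $e$ such that $\operatorname{dist}(2^ex_i^*,\mathbb Z)\ge\theta$ for all $i$ form a set of positive lower density.

Condition (G) holds if each coordinate of $x^*$ is a nondyadic rational or is normal in base 2. By Borel's theorem, it therefore holds for almost every position.

Condition (E) always holds for the *mean value form*

$$F(Y)=f(y)+\sum_iF_i'(Y)(Y_i-y_i),$$

where $y$ is the midpoint of $Y$. This form is isotone when $F'$ is [5]. To check (E), note that near $x^*$ the function $f$ is convex and $\partial_{ii}f\ge\mu>0$. Thus

$$\min f(Y)\ge f(y)-\tfrac12\sum_i|\partial_if(y)|\,w(Y_i),\qquad \operatorname{mag}F_i'(Y)\ge|\partial_if(y)|+\tfrac12\mu w(Y_i),$$

and (E) follows with $\kappa=\mu/4$.

Condition (E) also holds for termwise evaluation of a sum $f=\sum_\nu f_\nu$ of $C^1$ functions, provided that for each $i$ some $\partial_if_\nu(x^*)$ is nonzero. Indeed, near $x^*$ we then have $\min F(Y)\le f(y)-cw(Y)$, while $\min f(Y)\ge f(y)-\frac c2w(Y)$.

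Write $H=\nabla^2f(x^*)$.

**Lemma 3.5.** *Let a minimizer $x^*$ of a regular problem satisfy (E) and (G). There are $\lambda\in(0,1)$, $\kappa'>0$, $\alpha>0$ and integers $0<e_1<e_2<\cdots$ with the following properties. We have $e_m\le\alpha m$, and the numbers $\rho_m=2^{-e_m}$ satisfy $\rho_{m+1}<\lambda\rho_m$. If a dyadic box $Y$ contains a point $p$ with $|p-x^*|\le\lambda\rho_m$, and $w(Y_j)\ge\rho_m$, then*

*(i) $x_j^*\in Y_j$;*

*(ii) $0\in F_i'(Y)$ for every $i$ with $H_{ij}\ne0$;*

*(iii) $\min F(Y)\le f^*-\kappa'\rho_m^2$.*

*Moreover, $e_1$ may be taken arbitrarily large.*

*Proof.* Let $e$ belong to the set in (G), let $\rho=2^{-e}$, and let $\lambda\le\theta/2$. Suppose that $p\in Y$, $|p-x^*|\le\lambda\rho$ and $w(Y_j)\ge\rho$.

The endpoints of $Y_j$ are multiples of $\rho$, so neither lies in the interval $(x_j^*-\theta\rho,x_j^*+\theta\rho)$. This interval contains $p_j$, and hence it is contained in $Y_j$. This proves (i). It also shows that $Y$ contains the segment $I$ with endpoints $p^\pm=p\pm\frac12\theta\rho u_j$, where $u_j$ is the $j$th unit vector.

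Uniformly in $p$,

$$\partial_if(p^\pm)=(H(p-x^*))_i\pm\tfrac12\theta\rho H_{ij}+o(\rho).$$

Choose $\lambda$ so that $\lambda\|H\|_\infty\le\theta|H_{ij}|/4$ for all nonzero entries $H_{ij}$. For large $e$ and $H_{ij}\neq0$, the two values then have opposite signs, which gives (ii).

By isotonicity and (E),

$$\min F(Y)\le\min F(I)\le f(p)-\kappa\theta^2\rho^2\le f^*+(C\lambda^2-\kappa\theta^2)\rho^2 .$$

After decreasing $\lambda$ if necessary, this gives (iii) with $\kappa'=\kappa\theta^2/2$.

Finally, delete an initial part of the set in (G), and keep every $J$th remaining element, where $2^{-J}<\lambda$. Positive lower density gives $e_m\le\alpha m$ for some $\alpha$. ∎

We call $H$ *irreducible* if, for every partition of $\{1,\dots,n\}$ into nonempty sets $S$ and $T$, some $H_{ij}$ with $i\in S$ and $j\in T$ is nonzero. A nonnegative sequence *converges linearly* if it is $O(\exp(-\gamma s))$ for some $\gamma>0$. For $\varepsilon_s$, this means that $N(\varepsilon)=O(\log(1/\varepsilon))$. We can now state the main result.

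**Theorem 3.6.** *Consider any run on a regular problem.*

1. *We have $h_s\le C\exp(-cB_s)$. Hence $h_s$, $\varepsilon_s$ and $g_s$ converge linearly if the run is balanced in the mean.*
2. *Suppose that some global minimizer satisfies (E) and (G) and has an irreducible Hessian. Then each of $h_s$, $\varepsilon_s$ and $g_s$ converges linearly if and only if the run is balanced in the mean.*
3. *If, in addition, that Hessian has no zero entry, then*
$$c\exp(-CB_s)\le g_s\le\varepsilon_s\le Lh_s\le C\exp(-cB_s).$$

*Proof of part 1.* We have $\delta(x)\ge c\operatorname{dist}(x,X^*)$. Near $X^*$ this follows from the nonsingularity of the Hessians, and elsewhere from compactness. Since $X^*$ is finite, $\Phi(Lh)\le C(1+\log(1/h))$ for $0<h\le1$. Now apply Theorem 3.3, part 2.

*Preparation for parts 2 and 3.* Apply Lemma 3.5 to the given minimizer $x^*$. Take $e_1$ so large that the cube $|p-x^*|\le\lambda\rho_1$ lies in $X$.

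Fix $s$. By (G), no coordinate of $x^*$ is a dyadic rational, so exactly one leaf contains $x^*$. On this leaf $0\in F'$. Therefore (3) and (iii), applied with $p=x^*$ and a large $m$, give $g_s>0$.

Let $M$ be the number of indices $m$ with $\kappa'\rho_m^2>g_s$. Then

$$g_s\ge\kappa'\rho_{M+1}^2\ge\kappa'4^{-\alpha(M+1)} . \tag{7}$$

Furthermore, (3) and (iii) give the following fact.

> $(*)$ Let $m\le M$. If a leaf $W$ contains a point $p$ with $|p-x^*|\le\lambda\rho_m$, and $w(W)\ge\rho_m$, then $0\notin F'(W)$.

*Proof of part 3.* Let $m\le M$. By $(*)$ and (ii), every leaf meeting the cube $|p-x^*|\le\lambda\rho_m$ has width less than $\rho_m$. Such a leaf has an ancestor $Y^t$, $t<s$, of width $\rho_m$ that was bisected along a longest side. For this ancestor, $\beta_t=\operatorname{vol}(Y^t)\rho_m^{-n}$.

These ancestors cover the cube, so their weights sum to at least $(2\lambda)^n$. Different values of $m$ involve different boxes. Hence $B_s\ge(2\lambda)^nM$, and (7) gives the lower bound on $g_s$. The other inequalities have already been proved.

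*Proof of part 2.* By part 1 and $g_s\le\varepsilon_s\le Lh_s$, it suffices to show that linear convergence of $g_s$ implies balance in the mean. We will show that an elongated box around $x^*$ forces many bisections inside a box that was split off earlier.

*(a) Curves of partly stationary points.* Let $S,T$ be a partition of the indices into nonempty sets, and let $i\in S$. The map

$$x_S\mapsto(\partial_lf(x_S,x_T^*))_{l\in S}$$

vanishes at $x_S^*$, where it has the nonsingular Jacobian $H_{SS}$. By the inverse function theorem, the local preimage of the $i$th coordinate axis is a nonconstant continuous curve through $x_S^*$. So for every sufficiently small $\rho>0$ there is a point $p$ with

$$|p-x^*|=\rho,\qquad p_T=x_T^*,\qquad\partial_lf(p)=0\quad(l\in S\setminus\{i\}). \tag{8}$$

There are finitely many pairs $(S,i)$. We take $e_1$ so large that such points exist for all pairs and all $\rho\le\lambda\rho_1$.

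*(b) The chain through $x^*$.* Assume $M\ge1$. The boxes generated by time $s$ that contain $x^*$ form a nested chain. By $(*)$, its last member has width less than $\rho_M$.

For $1\le b\le M$, let $Z_b$ be the first member of the chain with a side of length $\rho_b$. Its shortest side is exactly $\rho_b$, and it is not a leaf. Thus $Z_1,\dots,Z_M$ are distinct boxes among $Y^0,\dots,Y^{s-1}$.

Fix an integer $\Lambda\ge2$, and put $r_q=\Lambda^q$ and $R=r_{n-1}$. Call an index $b$ with $R<b\le M$ *bad* if $w(Z_b)\ge\rho_{b-R}$. For bad $b$, consider the $n-1$ disjoint open intervals

$$(\rho_{b-r_q},\ \rho_{b-r_{q+1}}),\qquad q=0,\dots,n-2.$$

None contains the shortest or the longest side length of $Z_b$. Only $n-2$ sides remain, so one interval contains no side length. Choose such a $q$ and call it the *type* of $b$.

Let $S$ be the set of directions in which $Z_b$ has side length at most $\rho_{b-r_q}$, and let $T$ be its complement. Both sets are nonempty, and the sides in $T$ have length at least $\rho_{b-r_{q+1}}$.

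*(c) The cost of a bad index.* By irreducibility, choose $i\in S$ and $j\in T$ with $H_{ij}\ne0$. Put $m=b-r_q-1$, so that $1\le b-r_{q+1}\le m\le M$. Take $p$ as in (8) with $\rho=\lambda\rho_m$.

The point $p$ differs from $x^*$ by $\lambda\rho_m>\rho_{m+1}=\rho_{b-r_q}$ in some coordinate of $S$. Hence $p\notin Z_b$.

Consider the last member of the chain that contains $p$, and let $k$ be the direction in which it was bisected. One half contains $Z_b$. The other half, $V$, contains $p$ but not $x^*$. Every side of $V$ is at least as long as the corresponding side of $Z_b$. Also $w(V_k)<\rho_m$, since otherwise (i) would give $x^*\in V$. Thus

$$\rho_b\le w(V_k)<\rho_{b-r_q-1}. \tag{9}$$

Let $W\subseteq V$ be a leaf containing $p$. Suppose that all sides of $W$ in the directions of $T$ had length at least $\rho_m$. Then $0\in F_l'(W)$ would hold for every $l$:

- for $l\in T$, by (ii) and $H_{ll}>0$;
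- for $l=i$, by (ii) and $H_{ij}\ne0$;
- for $l\in S\setminus\{i\}$, by (8).

This contradicts $(*)$. So some side in $T$ shrinks from at least $\rho_{b-r_{q+1}}$ in $V$ to less than $\rho_m$ in $W$. The number of bisections performed inside $V$ is therefore at least

$$e_m-e_{b-r_{q+1}}+1\ \ge\ r_{q+1}-r_q=(\Lambda-1)r_q. \tag{10}$$

*(d) Counting.* The boxes split off from the chain have disjoint interiors, and each determines its direction $k$. By (10), at most $s/((\Lambda-1)r_q)$ of them are assigned to bad indices of type $q$. By (9), each is assigned to at most $r_q+1\le2r_q$ such indices. Summing over the types shows that there are at most $2(n-1)s/(\Lambda-1)$ bad indices.

If $R<b\le M$ and $b$ is not bad, then $\Delta(Z_b)\le e_b-e_{b-R}$. Moreover,

$$\sum_{R<b\le M}(e_b-e_{b-R})\le Re_M\le\alpha RM .$$

So at most $M/2$ of these differences exceed $2\alpha R$. Altogether,

$$\#\{t<s:\Delta(Y^t)\le2\alpha R\}\ \ge\ \frac M2-R-\frac{2(n-1)s}{\Lambda-1}. \tag{11}$$

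If $g_s$ converges linearly, then (7) gives $M\ge\gamma s$ for some $\gamma>0$ and all large $s$. Choose $\Lambda$, independently of $s$, so that $2(n-1)/(\Lambda-1)\le\gamma/4$. The right-hand side of (11) is then at least $\gamma s/4-R$. Thus the run is balanced in the mean. ∎

The theorem of [8] concerns $w(Y^s)$ itself. This quantity can be added to the list in part 2 when the rule is balanced and the first inequality in (4) holds near $X^*$. In that case $w(Y^s)\to0$ by [8, Theorem 3.1]. Since $Y^s$ lies within $Cw(Y^s)$ of $X^*$, we have $g_s\ge\eta w(Y^s)-Cw(Y^s)^2$ for large $s$. Hence eventually $h_s\le w(Y^s)\le2g_s/\eta$.

**Example 1.** Neither irreducibility nor (E) can be omitted from part 2. Partition the indices into nonempty sets $S,T$, and use the merits

$$D(i)=w(Y_i)\quad(i\in S),\qquad D(i)=w(Y_i)^2\quad(i\in T).$$

This rule is balanced. All boxes at a given depth have the same shape, and side lengths within either group differ by a factor of at most 2. The directions in $S$ are chosen asymptotically twice as often as those in $T$. Thus $\Delta(Y^t)\to\infty$, and no run is balanced in the mean.

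Let $f(x)=\frac12(x-x^*)^TH(x-x^*)$, with $H$ positive definite and $x^*=(\frac13,\dots,\frac13)$. Let $F'$ give the exact ranges of the partial derivatives.

First let $H_{ST}=0$, and let $F$ be the mean value form. Then $0\in F'(Y)$ forces $|x_S-x_S^*|\le C\max_{i\in S}w(Y_i)$ on $Y$, and likewise for $T$. The number of leading boxes at each depth is therefore bounded, and $h_s$ converges linearly.

Next let $H$ be arbitrary, and let $F$ be the exact range. Then only boxes containing $x^*$ can lead, and convergence is again linear.

In contrast, with the mean value form and any irreducible $H$, however weak the coupling, Theorem 3.6 shows that convergence is not linear.

## 4. Consequences for the individual rules

Along with Rules A to D, we consider a safeguarded version of Rule C.

**Rule C⁺.** $D(i)=\big(\operatorname{mag}F_i'(Y)+w(Y)^2\big)\,w(Y_i)$.

**Corollary 4.1.** *Rule C⁺ is balanced. On a regular problem, $\Delta(Y^t)$ is bounded, and hence $h_s$, $\varepsilon_s$ and $g_s$ converge linearly, in each of the following cases:*

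1. *Rule A or Rule C⁺ is used;*
2. *Rule B or C is used, and either $F$ is the mean value form or $f$ is not constant on any axis-parallel segment of positive length.*

*Proof.* Consider Rule B, C or C⁺ and an infinite sequence $(Z^j)$ of leading boxes, each a half of its predecessor. The merits are nonincreasing along this sequence. Some direction is chosen infinitely often, and its merit tends to zero because $F'(Z^j)\subseteq F'(X)$. Hence $\max_iD(i)\to0$.

For Rule C⁺ we have $\max_iD(i)\ge w(Z^j)^3$, so this rule is balanced.

For Rules B and C, (2) gives $D(i)\ge\operatorname{mag}F_i'(Z^j)\,w(Z_i^j)$. Therefore $f$ is constant on $\bigcap_jZ^j$. With the mean value form, also $w(F(Z^j))\to0$, so this constant is $f^*$. As $X^*$ is finite, either assumption in case 2 forces $w(Z^j)\to0$.

For each $v>0$, the leading boxes of width at least $v$ form a binary tree. In the cases just considered this tree has no infinite path, so it is finite by König's lemma. Thus $w(Y^s)\to0$.

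Since $\delta\le Lw(Y^s)$ on $Y^s$, all but finitely many leading boxes lie in a region where $\partial_{jj}f\ge\mu>0$ for all $j$. Let $Y$ be such a box, let $j$ be a longest direction, and let $k$ be the chosen direction. Then $w(F_j'(Y))\ge\mu w(Y)$. By (2) and (L), all three rules satisfy

$$\tfrac12\mu w(Y)^2\le D(j)\le D(k)\le(L+1)\,w(Y)\,w(Y_k).$$

So $w(Y_k)\ge\gamma w(Y)$ for some $\gamma>0$, with finitely many exceptions. Rule A satisfies this inequality without exceptions, with $\gamma$ the ratio of the shortest to the longest side of the unscaled initial box.

A bisection with $w(Y_k)\ge\gamma w(Y)$ produces halves of aspect ratio at most $\max\{2^{\Delta(Y)},2/\gamma\}$. Any other bisection at most doubles the aspect ratio. Thus $\Delta(Y^t)$ is bounded, and Theorem 3.6 applies. ∎

Rule D is balanced [8, Corollary 3.4], but it need not be balanced in the mean.

**Corollary 4.2.** *Let a regular problem on $[0,1]^n$ have a global minimizer at $(\frac13,\dots,\frac13)$ that satisfies (E) and whose Hessian has no zero entry. Translate the problem so that this minimizer becomes $(0,\dots,0,a)$. If $a$ is sufficiently large, then Rule D gives $g_s\ge c\,s^{-2/(n-1)}$ for all $s\ge1$.*

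*Proof.* Before the translation, every $e$ qualifies in (G) with $\theta=1/3$. We may therefore take the $e_m$ in arithmetic progression. The translation does not affect $\lambda$, $\kappa'$ or $\rho_m$. Let $a>1+2/\lambda$, and define $M$ as in (7). The case $M=0$ follows directly from (7), so assume $M\ge1$ and put $\rho=\rho_M$.

Consider a point $p$ with $\lambda\rho/2\le p_i\le\lambda\rho$ for $i<n$ and $|p_n-a|\le\lambda\rho$. As in the proof of Theorem 3.6, part 3, a leaf containing $p$ has width less than $\rho$. Hence some box $Y\ni p$ with $w(Y_n)=\rho$ has been bisected in direction $n$. For this box and $i<n$,

$$D(i)\le D(n)\le\frac{\rho}{a-1}<\frac{\lambda\rho}2 .$$

If $0\in Y_i$, then $D(i)=w(Y_i)\ge p_i$, which is impossible. Therefore $w(Y_i)\le p_iD(i)\le\rho^2$, and $\operatorname{vol}(Y)\le\rho^{2n-1}$.

These boxes cover a set of volume $c\rho^n$, so $s\ge c\rho^{-(n-1)}$. Since $\rho_{M+1}/\rho_M$ is constant, (7) completes the proof. ∎

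The largest loss of Rule D in [8, Table 2] occurs on the Goldstein–Price problem, whose minimizer $(0,-1)$ has a zero coordinate. The corollary suggests a cause, although that problem does not meet its hypotheses.

The extra assumption on Rules B and C in Corollary 4.1 cannot simply be dropped.

**Example 2.** On $X=[-\frac12,\frac12]\times[0,1]$, let

$$f(x)=(x_1^2+x_2^2)(x_2^2-2)+2x_1^2+3x_2^4 .$$

Since $f(x)=x_2^2(x_1^2+4x_2^2-2)$, the unique global minimizer is $(0,\frac12)$. There $f^*=-\frac14$ and the Hessian is $\operatorname{diag}(\frac12,8)$. Let $F$ be the natural interval extension of the displayed expression, with powers evaluated exactly, and let

$$F_1'(Y)=2Y_1Y_2^2,\qquad F_2'(Y)=2Y_2(Y_1^2+8Y_2^2-2).$$

The problem is regular.

On $Q_h=[-\frac12,\frac12]\times[0,h]$ we have $F_1'=[-h^2,h^2]$ and $F_2'\supseteq[-4h,0]$. Both Rule B and Rule C give $D(1)\le2h^2<4h^2\le D(2)$, so they bisect $Q_h$ in direction 2. Moreover, $0\in F'(Q_h)$ and

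$$\min F(Q_h)\le\min F(Q_0)=-\tfrac12 .$$

The list therefore always contains some $Q_h$, and $g_s\ge\frac14$ for all $s$. The algorithm never stops if $\varepsilon\le\frac14$.

By (L), the widths of the leading boxes are bounded away from zero. The proof of Corollary 4.1 shows that $f$ is constant on the limit of any infinite nested sequence of leading boxes. Such a limit must lie on the line $x_2=0$, which meets no generated box other than the $Q_h$.

By König's lemma, each upper half $[-\frac12,\frac12]\times[h/2,h]$ thus contains only finitely many leading boxes. For $h\le\frac14$ it is discarded immediately, since $F_2'<0$ on it. Hence $Y^s$ converges to the segment $Q_0$, on which $f=0>f^*$.

This contradicts [8, Corollary 3.5], which asserts that Rules B and C converge to global minimizers even when they neglect a direction. The argument given there shows that $f$ is constant on the limit box, but the constant need not equal $f^*$.

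Such a failure to stop is unavoidable for unbalanced rules that ignore $F(Y)$. For these rules, the next statement gives a converse to [8, Theorem 3.2] with no exceptional case.

**Proposition 4.3.** *Suppose that a rule decides on the basis of $Y$ and $F'(Y)$ alone. Then the algorithm stops on every problem and for every $\varepsilon>0$ if and only if the rule is balanced.*

*Proof.* For a balanced rule, $w(Y^s)\to0$ by [8, Theorem 3.1], so the algorithm stops.

For an unbalanced rule, some problem has leading boxes $X=Z^0\supset Z^1\supset\cdots$, each a half of its predecessor, with $w(Z^j)\ge v>0$. Replace $F(Y)$ by $\widetilde F(Y)=F(Y)+w(Y)[-1,1]$. This inclusion function satisfies the standing assumptions, and the decisions of the rule are unchanged. By (2), $\min\widetilde F(Z^j)\le f^*-v$ and $0\in F'(Z^j)$. So the list always contains one of the $Z^j$, and $\varepsilon_s\ge g_s\ge v$ for all $s$. ∎

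## 5. Summary and conclusions

Balance decides whether the leading boxes shrink to points, and balance in the mean decides how fast the algorithm converges in the two settings studied here. On regular problems it is sufficient for linear convergence. It is also necessary when one minimizer satisfies (E) and (G) and has an irreducible Hessian. Under (L) and the overestimation (4), it characterizes the optimal iteration order $\Phi(\varepsilon)$, whatever the structure of the minimizer set.

Rules A and C⁺ converge linearly on every regular problem, and so do Rules B and C with the mean value form. Rule D can lose linear convergence after a translation of the variables. Rules B and C can fail altogether with natural interval extensions.

We do not know whether (G) can be removed from Theorem 3.6. Our results also do not compare the constants of different linearly convergent rules, which would be needed to explain the advantage of Rules B and C observed in [8].
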